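\documentclass{article}

\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\de}{\mathrm{\,d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tt}{\widetilde T}

\title{Sharp Kendall and Spearman bounds for Chatterjee's rank correlation under a single tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large Chatterjee's rank correlation \(\xi\) can be, given Kendall's \(\tau\) or Spearman's \(\rho\), when a copula is only left-tail decreasing (LTD) or only right-tail increasing (RTI).
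The inequalities \(\xi\le\tau\) and \(\xi\le\rho\) are known to fail in these classes.
For \(\tau\ge0.65\), we show that the optimal Kendall bound is the curve
\[
\xi=\frac{q(3-q)}{1+q},\qquad \tau=\frac{2q^2\log(1/q)}{1-q^2}.
\]
It is attained by infinite ordinal sums of an Archimedean copula over geometrically shrinking intervals.
If the tail condition holds in both coordinates, the same curve is optimal for \(\tau\ge0.32\), and the maximum of \(\xi-\tau\) is approximately \(0.395\).
For Spearman's rho, a single tail condition implies \(\xi\le\sqrt\rho\).
We identify all equality cases and obtain the exact \(\xi\)-\(\rho\)-region of both classes.
For small \(\tau\), we determine the order of the optimal Kendall bound, which is \(\sqrt\tau\), but not its constant.
\end{abstract}

\section{Introduction}

Kendall's tau and Spearman's rho measure how strongly two random variables tend to move together.
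Chatterjee's rank correlation \cite{chatterjee,dette} measures how close the second variable is to being a function of the first.
For continuous marginals, all three depend only on the copula \(C\), and we denote them by \(\tau(C)\), \(\rho(C)\), and \(\xi(C)\).
Since a functional relationship need not be monotone, bounding \(\xi\) from above by \(\tau\) or \(\rho\) requires a dependence assumption.
The assumptions used here are recalled in Section~\ref{sec:prelim}.

Every stochastically increasing (SI) copula satisfies
\begin{equation}\label{eq:chain}
\xi(C)\le\tau(C)\le\rho(C).
\end{equation}
The second inequality is due to Cap\'era\`a and Genest \cite{cg}.
Ansari and Rockel proved \(\xi\le\rho\) in \cite{ar}, and Rockel \cite{rockel} proved the first inequality.
Rockel also showed that \(\xi\le\rho\) persists for copulas that are both left-tail decreasing (LTD) and right-tail increasing (RTI).
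His checkerboard examples have \(\xi-\tau=1/18\) under both tail conditions and \(\xi-\rho=1/16\) under one of them.
These examples raise a question that does not seem to have been considered: does a single tail condition still control \(\xi\), and if so, what are the optimal bounds?

For \(q\in(0,1)\), define
\begin{equation}\label{eq:Cq}
C_q(u,v):=
\begin{cases}
\max\{q^{-k}uv,\;q^{k+1}\}, & u,v\in[q^{k+1},q^k],\quad k=0,1,2,\dots,\\
\min\{u,v\}, & \text{otherwise},
\end{cases}
\end{equation}
and put
\begin{equation}\label{eq:constants}
\xi_q:=\frac{q(3-q)}{1+q},\qquad
\tau_q:=\frac{2q^2\log(1/q)}{1-q^2},\qquad
\lambda_q:=\frac{(1-q)^3(3+q)}{2q\,\bigl(2\log(1/q)-1+q^2\bigr)}.
\end{equation}
By Proposition~\ref{prop:Cq} below, \(C_q\) is a symmetric LTD copula with \(\xi(C_q)=\xi_q\) and \(\tau(C_q)=\tau_q\).
Our main result states that these copulas are extremal.

\begin{theorem}[Kendall bound under a single tail condition]\label{thm:kendall}
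Let \(C\) be a copula and \(q<1\), and assume that either
\begin{enumerate}
\item[(i)] \(C\) is LTD or RTI, and \(q\ge2/3\), or
\item[(ii)] \(C\) and its transpose \(C^\top\) are both LTD or both RTI, and \(q\ge1/e\).
\end{enumerate}
Then
\begin{equation}\label{eq:kendall}
\xi(C)\le\xi_q+\lambda_q\bigl(\tau(C)-\tau_q\bigr).
\end{equation}
In particular, the maximum of \(\xi\) under the constraint \(\tau=\tau_q\) is \(\xi_q\).
It is attained by \(C_q\) in the LTD case and by its survival copula in the RTI case.
\end{theorem}

The map \(q\mapsto\tau_q\) increases from \(0\) to \(1\).
Thus (i) gives the exact bound for \(\tau\ge\frac85\log\frac32\approx0.649\), and (ii) gives it for \(\tau\ge2/(e^2-1)\approx0.313\).
Case (ii) includes all symmetric LTD copulas and all copulas that are totally positive of order two as functions on the unit square.
The equation \(\lambda_q=1\) has a unique solution \(q_*\approx0.374\), which exceeds \(1/e\) by Lemma~\ref{lem:onevar}.
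Hence, over the entire class in (ii),
\[
\max\bigl(\xi(C)-\tau(C)\bigr)=\xi_{q_*}-\tau_{q_*}\approx0.395 .
\]
Moreover, \(1-\xi_q\sim\frac12(1-\tau_q)^2\) as \(q\uparrow1\), whereas \(1-\xi\ge1-\tau\) under SI.

The proof writes the difference of the two sides of \eqref{eq:kendall} as an integral with explicit nonnegative weights.
In the language of the calculus of variations, this is a calibration.
In case (ii) every term is nonnegative.
In case (i) one term changes sign, and we control it by integrating along the sections of the copula.

For Spearman's rho we obtain the optimal bound on the whole range.

\begin{theorem}[LTD or RTI implies \(\xi\le\sqrt\rho\)]\label{thm:spearman}
If \(C\) is LTD or RTI, then
\[
\xi(C)\le\sqrt{\rho(C)}\le\sqrt{3\tau(C)}.
\]
An LTD copula attains equality in the first inequality if and only if it is one of
\[
M_a(u,v):=\max\bigl\{uv,\min\{u,av\}\bigr\},\qquad a\in[0,1].
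\]
These satisfy \(\xi(M_a)=a\) and \(\rho(M_a)=a^2\).
The RTI equality cases are their survival copulas.
\end{theorem}

Together with the upper bound for \(\rho\) from \cite{ar}, this yields the exact \(\xi\)-\(\rho\)-region of each class, see Corollary~\ref{cor:region}.
Example~\ref{ex:small} shows that the order \(\sqrt\tau\) is optimal and that \eqref{eq:kendall} is false for small \(q\).
Some restriction on \(q\) in Theorem~\ref{thm:kendall} is therefore necessary.
We do not claim that the thresholds \(2/3\) and \(1/e\) are optimal, and the exact Kendall bound below them remains open.

Apart from \cite{ar,rockel}, the closest results are the exact \(\tau\)-\(\xi\)-region of lower semilinear copulas \cite{fls}, in which \(\xi\le\tau\), and bounds for \(\xi\) in terms of the increasing rearrangement of an arbitrary copula \cite{siburg}.
The idea of proving \eqref{eq:kendall} through an exact deficit identity was suggested by the Durbin--Stuart inequality \(1-\rho\ge\frac12(1-\tau)^2\), which is attained by ordinal sums of countermonotonic blocks of equal size, see \cite{ds,spt}.

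Section~\ref{sec:prelim} expresses \(\xi\) and \(\tau\) through left-tail averages.
Section~\ref{sec:weights} constructs the weights, and Section~\ref{sec:kendall} derives Theorem~\ref{thm:kendall} from them.
Section~\ref{sec:spearman} proves Theorem~\ref{thm:spearman} and depends only on Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

A copula is the distribution function of a pair \((U,V)\) of standard uniform variables.
We write \(\Pi(u,v):=uv\) and \(C^\top(u,v):=C(v,u)\), and we set
\[
h_v(u):=\partial_1C(u,v),\qquad L_v(u):=\frac{C(u,v)}{u},\qquad u\in(0,1],
\]
where \(h_v\) is defined almost everywhere.
As in \cite[Ch.~5]{nelsen}, \(C\) is \emph{SI} if every section \(C(\cdot,v)\) is concave, and \emph{LTD} if every \(L_v\) is non-increasing.
It is \emph{RTI} if its survival copula, the copula of \((1-U,1-V)\), is LTD.
SI implies both tail conditions.
An LTD copula satisfies
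\begin{equation}\label{eq:ltd}
0\le h_v\le L_v\quad\text{a.e.},\qquad L_v\ge L_v(1)=v,
\end{equation}
and in particular \(C\ge\Pi\).

The three coefficients are
\begin{gather*}
\xi(C)=6\int_0^1\!\!\int_0^1\bigl(h_v(u)^2-v^2\bigr)\de u\de v,\qquad
\rho(C)=12\int_0^1\!\!\int_0^1\bigl(C(u,v)-uv\bigr)\de u\de v,\\
\tau(C)=1-4\int_0^1\!\!\int_0^1\partial_1C\,\partial_2C\de u\de v,
\end{gather*}
see \cite{dette} and \cite[Ch.~5]{nelsen}.
They are unchanged on passing to the survival copula, so it suffices to prove both theorems for LTD copulas.

The function \(u\mapsto C(u,v)^2/u\) has derivative \(2h_vL_v-L_v^2\) and boundary values \(0\) and \(v^2\).
Hence
\begin{equation}\label{eq:hardy}
\int_0^1\bigl(2h_vL_v-L_v^2\bigr)\de u=v^2 ,
\end{equation}
a classical identity for the Hardy averaging operator, cf.~\cite{bhs}.
Also, \(\int_0^1L_v(u)\,\partial_2C(u,v)\de v=u/2\).
These two identities give
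\begin{equation}\label{eq:innovation}
\xi(C)=6\int_0^1\!\!\int_0^1(L_v-h_v)^2\de u\de v,\qquad
\tau(C)=4\int_0^1\!\!\int_0^1(L_v-h_v)\,\partial_2C\de u\de v .
\end{equation}

\section{Weights for the Kendall deficit}\label{sec:weights}

No copulas occur in this section.
Fix \(q\in[1/e,1)\) and write \(\lambda:=\lambda_q\).
We work with variables \((p,r)\in\mathcal D:=[1,\infty)\times[q,\infty)\), which will later be \(p=v/C(u,v)\) and \(r=qu/C(u,v)\).
Put
\[
\Delta:=\{(p,r)\in\mathcal D:pr\le1\},\qquad w:=\frac{qp}{r},\qquad D_p:=p\,\partial_p,\qquad D_r:=r\,\partial_r .
\]

\begin{proposition}[Existence of nonnegative weights]\label{prop:weights}
There are continuous functions \(Q,T,S,Z\colon\mathcal D\to[0,\infty)\) with the following properties.
\begin{enumerate}
\item[(a)] \(Q\) is continuously differentiable.
All four functions are smooth off the curves \(pr=1\), \(p=1/q\), and \(r=1\).
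They and their derivatives of order at most two in \(D_p,D_r\) are \(O(p)\), uniformly in \(r\).
\item[(b)] Off these curves,
\begin{align}
T+S-Z&=4\lambda+(D_p+D_r-2)Q,\label{eq:w1}\\
D_rT+D_pS-D_pD_rQ&=6w.\label{eq:w2}
\end{align}
\item[(c)] For every \(y\le1\), the quantity
\begin{equation}\label{eq:m}
m:=6w-(1-y)D_rQ+yD_pQ
\end{equation}
satisfies \(m\ge6q^2p\) on \(\Delta\) and \(m=6w\) off \(\Delta\).
\item[(d)] \(\displaystyle\int_0^1\!\!\int_0^1uv\,Z(1/u,q/v)\de u\de v=\xi_q-\lambda\tau_q\).
\end{enumerate}
\end{proposition}

The weights are built from functions of one variable.
For \(r\in(0,1]\), write \(\eps:=1-r\) and define
\[
\gamma(r):=\sum_{n\ge0}\frac{4\,\eps^n}{(n+2)(n+3)},\qquad
\varphi(r):=2+\sum_{n\ge0}\frac{4\,\eps^n}{n+2}=\frac{4\log(1/r)-2(1-r^2)}{(1-r)^2}.
\]
Comparing coefficients of \(\eps^n\) gives
\begin{equation}\label{eq:series}
r\varphi'=-2\gamma,\qquad r\varphi=4-\eps(2+\gamma),\qquad r\eps\gamma'=(1+2r)\gamma-2,
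\end{equation}
where primes denote derivatives in \(r\).
Finally, let
\[
g(r):=\frac qr+\lambda\gamma(r),\qquad
\Theta(r):=\lambda\varphi(r)-\frac{q(1-r)(3+r)}{r^2},\qquad r\in[q,1].
\]

\begin{lemma}\label{lem:onevar}
The map \(q\mapsto\lambda_q\) decreases strictly to \(0\) on \((0,1)\), and \(1<\lambda_{1/e}<3/e\).
In particular \(\lambda\le3q\).
On \([q,1]\), we have
\begin{equation}\label{eq:gfacts}
g'\le0,\qquad rg'+2g\ge0,\qquad q\le rg\le3q,\qquad r^2\Theta'=\frac{6q}{r}-2rg\ge0 .
\end{equation}
Moreover, \(\Theta(q)=0\), \(\Theta(1)=4\lambda\), and
\begin{equation}\label{eq:increment}
0\le\Theta(1/\beta)-\Theta(1/\alpha)\le q(\alpha-\beta)(3\alpha+3\beta-2)
\qquad\text{for }1\le\beta\le\alpha\le1/q .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:constants}, \(\lambda_q=(1-q)(3+q)/(q\varphi(q))\), which is equivalent to \(\Theta(q)=0\).
The numerator decreases strictly to \(0\), and the denominator increases by the second identity in \eqref{eq:series}.
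Direct evaluation gives \(\lambda_{1/e}=1.018\ldots\), while \(3/e=1.103\ldots\).
Also, \(\Theta(1)=\lambda\varphi(1)=4\lambda\).

The coefficients \(\gamma_n\) of \(\gamma\) are positive and decrease from \(\gamma_0=2/3\).
Hence \(\gamma'\le0\) and \(0\le r\gamma\le2/3\), which gives \(g'\le0\) and \(q\le rg\le q+2\lambda/3\le3q\).
The coefficient of \(\eps^n\) in \(r\gamma'+2\gamma\) is \((n+2)\gamma_n-(n+1)\gamma_{n+1}>0\), so \(rg'+2g\ge0\).
The formula for \(\Theta'\) follows from \(r\varphi'=-2\gamma\), and its sign from \(rg\le3q\).
Finally, \(rg\ge q\) yields
\[
\Theta(1/\beta)-\Theta(1/\alpha)=\int_\beta^\alpha\frac{\Theta'(1/\sigma)}{\sigma^2}\de\sigma\le\int_\beta^\alpha(6q\sigma-2q)\de\sigma,
\]
which is \eqref{eq:increment}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
On \(\Delta\), put \(t:=pr\in[r,1]\) and define
\begin{equation}\label{eq:inside}
\begin{gathered}
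Q:=g(r)(1-t)^2,\qquad T:=t\,\Theta(r),\qquad Z:=0,\\
S:=4\lambda-t\Theta+(rg'-2g)(1-t)^2-4gt(1-t).
\end{gathered}
\end{equation}
Off \(\Delta\), put \(\alpha:=\min\{p,1/q\}\) and \(\beta:=\max\{1/r,1\}\), so that \(1\le\beta\le\alpha\le1/q\), and define
\begin{equation}\label{eq:outside}
\begin{gathered}
Q:=0,\qquad T:=\Theta(1/\alpha)+4qp\Bigl(\alpha-\frac1r\Bigr),\\
S:=4\lambda-\Theta(1/\beta)+\frac{2q}{r}(p-\beta),\qquad Z:=T+S-4\lambda .
\end{gathered}
\end{equation}
On \(pr=1\), both definitions give \(Q=Z=0\), \(T=\Theta(r)\), and \(S=4\lambda-\Theta(r)\).
Property (a) follows.

\emph{Property (b).}
Equation \eqref{eq:w1} holds by the definition of \(S\) on \(\Delta\), and by that of \(Z\) off \(\Delta\).
Off \(\Delta\), we have \(D_rT=4w\) and \(D_pS=2w\), which gives \eqref{eq:w2}.
On \(\Delta\), equation \eqref{eq:w2} follows from
\begin{align*}
D_rT&=t\Theta+6w-2gt,\\
D_pS&=-t\Theta-2(rg'-2g)\,t(1-t)-4gt(1-2t),\\
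D_pD_rQ&=-2rg'\,t(1-t)-2gt(1-2t).
\end{align*}

\emph{Nonnegativity.}
Since \(g\ge0\) and \(0\le\Theta\le4\lambda\), only \(S\) on \(\Delta\) and \(Z\) off \(\Delta\) need an argument.
For fixed \(r\), the function \(S\) in \eqref{eq:inside} is a quadratic in \(t\) with leading coefficient \(rg'+2g\ge0\).
By \eqref{eq:series},
\begin{align*}
S\big|_{t=r}&=4\lambda-r\Theta+r\eps^2g'-2\eps(1+r)g\\
&=\frac{q\eps}{r}\bigl[(3+r)-\eps-2(1+r)\bigr]+\lambda\eps\bigl[2+\gamma+r\eps\gamma'-2(1+r)\gamma\bigr]=0,\\
\partial_tS\big|_{t=r}&=-\Theta-2r\eps g'+4rg=q\Bigl(1+\frac3{r^2}\Bigr)-\lambda(\varphi+2\gamma-4).
\end{align*}
The power series of \(\varphi+2\gamma-4\) has constant term \(4/3\), and its other coefficients are at most \(2\).
Hence \(\varphi+2\gamma-4\le4/3+2\eps/r\).
Since \(1+3/r^2\ge4+6\eps/r\), we obtain
\[
\partial_tS\big|_{t=r}\ge(3q-\lambda)\Bigl(\frac43+\frac{2\eps}{r}\Bigr)\ge0 .
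\]
By convexity, \(S\ge0\) on \(\Delta\).

Off \(\Delta\) with \(r\le1\), we have \(1/r=\beta\) and \(p\ge\alpha\), so \eqref{eq:increment} gives
\[
Z\ge q(\alpha-\beta)\bigl[4\alpha+2\beta-(3\alpha+3\beta-2)\bigr]\ge0 .
\]
For \(r\ge1\) and fixed \(p\), the function \(Z\) is affine in \(1/r\).
It is nonnegative at \(r=1\), and its limit as \(r\to\infty\) is at least \(4q\alpha^2-q(\alpha-1)(3\alpha+1)>0\).
Thus \(Z\ge0\) everywhere.

\emph{Property (c).}
On \(\Delta\), we have \(w\ge qp\) and \(D_rQ=rg'(1-t)^2-2gt(1-t)\le0\).
Furthermore,
\[
0\le-D_pQ=2rg\,p(1-t)\le6q(1-q)p.
\]
Hence \(m\ge6qp-6q(1-q)p=6q^2p\).
Off \(\Delta\), the claim is immediate.

\emph{Property (d).}
Let \(\mu(u):=\min\{1,q/u\}\).
The integrand vanishes unless \(uv<q\), and on that set
\[
Z(1/u,q/v)=\frac{4(\mu(u)-v)}{u}+2v\Bigl(\frac1u-\frac1{\mu(v)}\Bigr)+\bigl[\Theta(\max\{u,q\})-\Theta(\mu(v))\bigr].
\]
Integrated against \(uv\), the first two terms give
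\[
\frac23\int_0^1\mu(u)^3\de u=q-\frac{q^3}{3}
\qquad\text{and}\qquad
\int_0^1v^2\mu(v)\de v=\frac q2-\frac{q^3}{6}.
\]
The bracket gives
\begin{align*}
\frac12\int_0^1v\mu(v)^2\bigl[\Theta(\max\{v,q\})-\Theta(\mu(v))\bigr]\de v
&=-\lambda q^2+\frac{q^2}{2}\int_q^1\frac{\Theta(v)-\Theta(q/v)}{v}\de v\\
&=-\lambda q^2,
\end{align*}
by the substitution \(v\mapsto q/v\).
The total is \(\frac12q(3-q^2)-\lambda q^2\).
This equals \(\xi_q-\lambda\tau_q\), because
\[
\xi_q-\frac{q(3-q^2)}2=\frac{q(1-q)^2(3+q)}{2(1+q)}
=\lambda\,\frac{q^2\bigl(2\log(1/q)-1+q^2\bigr)}{1-q^2}=\lambda(\tau_q-q^2).\qedhere
\]
\end{proof}

Case (i) of Theorem~\ref{thm:kendall} requires two further estimates.
With \(\alpha=\min\{p,1/q\}\), put
\[
\Tt:=\begin{cases}T&\text{on }\Delta,\\ \Theta(1/\alpha)&\text{off }\Delta,\end{cases}
\qquad
\Lambda:=y(T-\Tt)+(1-y)Z,\qquad
\psi(p):=qp\bigl(4-3(\alpha-1)^2\bigr).
\]
The function \(\Tt\) is continuous and nonnegative, and it vanishes for \(p\ge1/q\).

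\begin{lemma}\label{lem:onesided}
Let \(q\ge2/3\) and \(1-p\le y\le1\). Then
\begin{equation}\label{eq:reserve}
\Lambda\ge0\qquad\text{and}\qquad m+\Lambda\ge\psi(p)\ge0 .
\end{equation}
If moreover \(1\le p_0\le p<1/q\), then
\begin{equation}\label{eq:growth}
(1-y)(D_r\Tt-\Tt)-yD_p\Tt+2p_0\Tt\le\tfrac{19}{3}\,p_0\,p^2 ,
\end{equation}
where on \(pr=1\) the derivatives may be taken from either side.
\end{lemma}

\begin{proof}
Since \(\alpha\le3/2\), we have \(0\le\psi(p)\le4qp\).
On \(\Delta\), we have \(\Lambda=0\) and \(m\ge6q^2p\ge4qp\).
Off \(\Delta\),
\[
\Lambda=4qp\Bigl(\alpha-\frac1r\Bigr)+(1-y)\Bigl[\frac{2q}{r}(p-\beta)-\Theta(1/\beta)+\Theta(1/\alpha)\Bigr].
\]
Let first \(r\le1\), so that \(m=6w\ge6qp\).
The function \(\Lambda\) is affine in \(y\) and nonnegative at \(y=1\).
At \(y=1-p\), inequality \eqref{eq:increment} gives
\[
\Lambda\ge qp(\alpha-\beta)(6-3\alpha-\beta)\ge0 .
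\]
This proves \eqref{eq:reserve} for \(r\le1\).
For \(r\ge1\) and fixed \(p,y\), both \(m\) and \(\Lambda\) are affine in \(1/r\).
It therefore remains to check the limit \(r\to\infty\).
There \(m\to0\), and
\[
\lim_{r\to\infty}\Lambda\ge4qp\alpha-qp(\alpha-1)(3\alpha+1)=\psi(p).
\]

For \eqref{eq:growth}, put \(r_0:=\min\{r,1/p\}\), \(\theta:=r_0\Theta(r_0)\), and \(\vartheta:=r_0^2\Theta'(r_0)\ge0\), so that \(\Tt=p\theta\).
On \(\Delta\), we have \(D_r\Tt-\Tt=p\vartheta\) and \(D_p\Tt=p\theta\).
Off \(\Delta\), we have \(D_r\Tt=0\) and \(D_p\Tt=-p\vartheta\).
In both cases, the left-hand side of \eqref{eq:growth} is at most
\[
p^2\vartheta+(p-1+2p_0)\,p\theta\le p_0p^2(\vartheta+2\theta).
\]
Let \(l:=q/r_0\in[2/3,1]\).
By \eqref{eq:gfacts}, and by \eqref{eq:increment} with \(\alpha=1/q\) and \(\beta=1/r_0\),
\[
\vartheta\le6l-\frac43,\qquad
\theta\le(1-l)\Bigl(3+\frac{3-2q}{l}\Bigr)\le\frac{11}{2}(1-l).
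\]
Hence \(\vartheta+2\theta\le29/3-5l\le19/3\).
\end{proof}

\section{From the weights to the Kendall bound}\label{sec:kendall}

We first treat LTD copulas that are polynomials, and later remove this assumption by Bernstein approximation.
For such a copula and \(s,z\ge0\), put
\[
c(s,z):=C(e^{-s},e^{-z}),\qquad N:=s+z+\log c,\qquad x:=\partial_sN,\qquad y:=\partial_zN .
\]
The quotient \(C(u,v)/(uv)\) is a polynomial which is at least \(1\) on the unit square.
Hence \(N\) is smooth and bounded, with bounded derivatives.
Furthermore \(0\le N\le\min\{s,z\}\), so that \(x(s,0)=y(0,z)=0\).
We have
\begin{equation}\label{eq:cder}
\partial_sc=-(1-x)c,\qquad \partial_zc=-(1-y)c,\qquad
\partial_s\partial_zc=c\,\bigl[\partial_zx+(1-x)(1-y)\bigr]\ge0,
\end{equation}
where the inequality holds because \(C\) is \(2\)-increasing.

The weights will be evaluated at
\[
p=e^{s-N}=\frac{v}{C(u,v)},\qquad r=qe^{z-N}=\frac{qu}{C(u,v)},\qquad (u,v)=(e^{-s},e^{-z}).
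\]
Since \(x=1-h_v/L_v\) and \(1-y=p\,\partial_2C\), we have
\begin{equation}\label{eq:xy}
0\le x\le1,\qquad 1-p\le y\le1 .
\end{equation}
If \(C^\top\) is also LTD, then \(y\ge0\).
Writing \(\iint\) for the integral over \([0,\infty)^2\) with respect to \(\de s\de z\), we can restate \eqref{eq:innovation} as
\begin{equation}\label{eq:logforms}
\xi(C)=6\iint c^2wx^2,\qquad \tau(C)=4\iint c^2x(1-y).
\end{equation}

\begin{lemma}\label{lem:parts}
Fix \(s\), and let \(\Omega\ge0\) be a locally Lipschitz function of \(z\) such that \(\Omega\) and \(\partial_z\Omega\) are \(O(e^{-z})\).
Then
\[
-\int_0^\infty x\,\partial_z\Omega\de z\ge-\int_0^\infty x(1-x)\bigl[\partial_z\Omega+2(1-y)\Omega\bigr]\de z .
\]
\end{lemma}

\begin{proof}
Integration by parts gives \(-\int_0^\infty x^2\partial_z\Omega\de z=2\int_0^\infty x\,\Omega\,\partial_zx\de z\).
The difference of the two sides is therefore
\(
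2\int_0^\infty x\,\Omega\,[\partial_zx+(1-x)(1-y)]\de z
\),
which is nonnegative by \eqref{eq:cder}.
\end{proof}

\begin{proposition}[Deficit estimate]\label{prop:deficit}
Let \(C\) be a polynomial LTD copula and \(q\in[1/e,1)\).
Then the deficit \(E:=\xi_q+\lambda_q(\tau(C)-\tau_q)-\xi(C)\) satisfies
\begin{equation}\label{eq:deficit}
E\ge\iint c^2\Bigl[m\,x(1-x)+(1-x)\bigl(yT+(1-y)Z\bigr)+x(1-y)S\Bigr].
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:cder} and the chain rule,
\begin{equation}\label{eq:dQ}
\partial_z(c^2Q)=c^2\bigl[(1-y)(D_r-2)Q-yD_pQ\bigr].
\end{equation}
Consider
\[
R:=6wx-4\lambda x(1-y)+(1-x)\bigl(yT+(1-y)Z\bigr)+x(1-y)S-x\,c^{-2}\partial_z(c^2Q).
\]
We claim that \(\iint c^2R\) does not depend on \(C\).
By \eqref{eq:w1} and \eqref{eq:dQ}, the terms in \(xy\) cancel, and
\[
R=Z+xR_1+yR_2,\qquad R_1:=6w-T+D_pQ,\qquad R_2:=T-Z .
\]
Applying \(D_p\) to \eqref{eq:w1} and using \eqref{eq:w2}, we find
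\begin{equation}\label{eq:null}
(D_p-2)R_1+(D_r-2)R_2=(2-D_p-D_r)Z .
\end{equation}
For a function \(F\) on \(\mathcal D\), let
\[
F^\sharp(s,z,n):=e^{2(n-s-z)}F(e^{s-n},qe^{z-n}),\qquad 0\le n\le\min\{s,z\}.
\]
Then \eqref{eq:null} reads \(\partial_sR_1^\sharp+\partial_zR_2^\sharp=\partial_nZ^\sharp\).
Define
\[
\Phi_i(s,z):=\int_0^{N(s,z)}R_i^\sharp(s,z,n)\de n,\qquad i=1,2 .
\]
The integrands are locally Lipschitz.
For fixed \((s,z)\), each exceptional curve in Proposition~\ref{prop:weights}(a) is met for at most one \(n\).
We may thus differentiate under the integral sign, which gives
\[
\partial_s\Phi_1+\partial_z\Phi_2=c^2(xR_1+yR_2)+\int_0^N\partial_nZ^\sharp\de n=c^2R-Z^\sharp(s,z,0).
\]
The functions \(\Phi_i\) vanish on both axes.
They and the two derivatives on the left are \(O(e^{-s-2z})\), by Proposition~\ref{prop:weights}(a) and the boundedness of \(N,x,y\).
So the left-hand side integrates to zero, and Proposition~\ref{prop:weights}(d) yields
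\[
\iint c^2R=\iint Z^\sharp(s,z,0)=\xi_q-\lambda\tau_q .
\]
Subtracting \(\xi(C)-\lambda\tau(C)\) in the form \eqref{eq:logforms}, we obtain the exact identity
\[
E=\iint c^2\Bigl[6w\,x(1-x)+(1-x)\bigl(yT+(1-y)Z\bigr)+x(1-y)S\Bigr]-\iint x\,\partial_z(c^2Q).
\]
Now apply Lemma~\ref{lem:parts} with \(\Omega=c^2Q\).
By \eqref{eq:m} and \eqref{eq:dQ}, we have \(\partial_z\Omega+2(1-y)\Omega=c^2(6w-m)\), and \eqref{eq:deficit} follows.
\end{proof}

\begin{proposition}\label{prop:poly}
Let \(C\) be a polynomial LTD copula.
Then \eqref{eq:kendall} holds for \(q\in[2/3,1)\).
If \(C^\top\) is also LTD, it holds for \(q\in[1/e,1)\).
\end{proposition}

\begin{proof}
If \(C^\top\) is LTD, then \(x,y\in[0,1]\), and every term in \eqref{eq:deficit} is nonnegative.

Now let \(q\ge2/3\), with no assumption on \(C^\top\).
We have \(yT+(1-y)Z=y\Tt+\Lambda\).
By \eqref{eq:reserve} and \eqref{eq:xy},
\[
m\,x(1-x)+(1-x)\Lambda\ge(m+\Lambda)\,x(1-x)\ge\psi(p)\,x(1-x).
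\]
Therefore \eqref{eq:deficit} implies
\begin{equation}\label{eq:remaining}
E\ge\iint c^2\psi(p)\,x(1-x)+\iint c^2(1-x)\,y\,\Tt .
\end{equation}
To estimate the last integral, put
\[
\Omega(s,z):=\int_s^\infty\bigl[c^2(1-x)\Tt\bigr](s',z)\de s'\ge0 .
\]
Since \(N\) is bounded and \(\Tt=0\) for \(p\ge1/q\), the integrand vanishes for large \(s'\), uniformly in \(z\).
It is Lipschitz, and both it and its \(z\)-derivative are \(O(e^{-2z})\).
We integrate by parts in \(s\) and then in \(z\), using \(\partial_sy=\partial_zx\) and \(y(0,z)=x(s,0)=0\).
Together with Lemma~\ref{lem:parts}, this gives
\[
\iint c^2(1-x)\,y\,\Tt=-\iint y\,\partial_s\Omega=-\iint x\,\partial_z\Omega
\ge-\iint x(1-x)\bigl[\partial_z\Omega+2(1-y)\Omega\bigr].
\]
In view of \eqref{eq:remaining}, it suffices to prove
\begin{equation}\label{eq:key}
\partial_z\Omega+2(1-y)\Omega\le c^2\psi(p)\qquad\text{a.e.}
\end{equation}

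By \eqref{eq:cder}, the function \(c(1-x)=-\partial_sc\) is non-increasing in \(z\).
Hence, almost everywhere,
\[
\partial_z\bigl[c^2(1-x)\Tt\bigr]\le c(1-x)\,\partial_z(c\Tt)=c^2(1-x)\bigl[(1-y)(D_r\Tt-\Tt)-yD_p\Tt\bigr].
\]
On the set where two smooth formulas for \(\Tt\) coincide, so do their \(z\)-derivatives almost everywhere, and either formula may be used there.
Fix \((s,z)\), and let \(c_0\) and \(p_0\) be the values of \(c\) and \(p\) at this point.
For \(s'\ge s\), we have \(cp=e^{-z}=c_0p_0\) and \(\partial_{s'}\log p=1-x\ge0\).
Since \(1-y(s,z)\le p_0\), inequality \eqref{eq:growth} yields
\[
\partial_z\Omega+2(1-y)\Omega
\le\frac{19}{3}\,p_0\int_s^\infty c^2p^2(1-x)\mathbf 1_{\{p<1/q\}}\de s'
=\frac{19}{3}\,c_0^2\,p_0^3\,(\ell-\log p_0)_+ ,
\]
where \(\ell:=\log(1/q)\le\log(3/2)<0.41\).
This proves \eqref{eq:key} if \(p_0\ge1/q\).
If \(p_0<1/q\), put \(d:=p_0-1\).
From \(\log p_0\ge1-1/p_0\), we get
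\[
p_0^2(\ell-\log p_0)\le\ell-(1-2\ell)d-(1-\ell)d^2\le\ell-\tfrac12d^2 .
\]
Finally, \(\frac{19}{3}(\ell-\frac12d^2)\le\frac83-3d^2\le q(4-3d^2)=\psi(p_0)/p_0\), and \eqref{eq:key} follows.
\end{proof}

Sharpness comes from the following computation.

\begin{proposition}[Geometric ordinal sums]\label{prop:Cq}
For \(q\in(0,1)\), the function \(C_q\) in \eqref{eq:Cq} is a symmetric LTD copula with \(\xi(C_q)=\xi_q\) and \(\tau(C_q)=\tau_q\).
\end{proposition}

\begin{proof}
The function \(C_q\) is the ordinal sum, over the intervals \([q^{k+1},q^k]\), of copies of
\[
\max\{(1-q)uv+q(u+v-1),0\}.
\]
This is the Archimedean copula (4.2.7) of \cite{nelsen} with parameter \(1-q\).
So \(C_q\) is a symmetric copula.
For \(v\in(q^{k+1},q^k)\), its section is
\[
C_q(u,v)=
\begin{cases}
u,&0\le u\le q^{k+1},\\
q^{k+1},&q^{k+1}\le u\le q^{2k+1}/v,\\
q^{-k}uv,&q^{2k+1}/v\le u\le q^k,\\
v,&q^k\le u\le1 .
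\end{cases}
\]
Each piece is constant or proportional to \(u\), so \(C_q\) is LTD.
On the four pieces, \(L_v-h_v\) equals \(0\), \(q^{k+1}/u\), \(0\), and \(v/u\).
Moreover, \(\partial_2C_q\) equals \(0\) on the second piece and \(1\) on the fourth.
By \eqref{eq:innovation},
\begin{align*}
\xi(C_q)&=6\sum_{k\ge0}\int_{q^{k+1}}^{q^k}\bigl(q^{k+1}-qv+q^{-k}v^2-v^2\bigr)\de v
=\frac{6q+2(1+q+q^2)}{1+q}-3q-2=\xi_q,\\
\tau(C_q)&=4\sum_{k\ge0}\int_{q^{k+1}}^{q^k}kv\log(1/q)\de v=2(1-q^2)\log(1/q)\sum_{k\ge0}kq^{2k}=\tau_q .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kendall}]
Let \(C\) be LTD, and put \(b_{n,i}(u):=\binom niu^i(1-u)^{n-i}\).
The Bernstein approximations
\[
B_n(u,v):=\sum_{i,j=0}^nC(i/n,j/n)\,b_{n,i}(u)\,b_{n,j}(v)
\]
are polynomial copulas that converge uniformly to \(C\), see \cite[Ch.~4]{durante}.
We have
\[
\frac{B_n(u,v)}{u}=\sum_{j=0}^nb_{n,j}(v)\sum_{i=1}^nL_{j/n}(i/n)\,b_{n-1,i-1}(u).
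\]
A Bernstein polynomial with non-increasing coefficients is non-increasing, so \(B_n\) is LTD.
In the same way, \(B_n^\top\) is LTD whenever \(C^\top\) is.
By Proposition~\ref{prop:poly}, \(B_n\) satisfies \eqref{eq:kendall} in both cases of the theorem.

Kendall's tau is continuous under uniform convergence.
The derivatives \(\partial_1B_n\) take values in \([0,1]\), and their integrals over rectangles converge to those of \(\partial_1C\).
They therefore converge weakly in \(L^2\) to \(\partial_1C\), which gives \(\xi(C)\le\liminf_n\xi(B_n)\).
Hence \(C\) satisfies \eqref{eq:kendall}.
Proposition~\ref{prop:Cq} shows that the bound is attained.
\end{proof}

\begin{example}[The extremal family changes for small \(\tau\)]\label{ex:small}
For a copula \(C\) and \(a\in(0,1]\), define the copula
\[
C^{[a]}(u,v):=\begin{cases}a\,C(u/a,v),&u\le a,\\ uv,&u>a.\end{cases}
\]
This operation preserves LTD in each coordinate, and \eqref{eq:innovation} gives
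\[
\xi(C^{[a]})=a\,\xi(C),\qquad \tau(C^{[a]})=a^2\tau(C).
\]
Take \(C=C_{1/4}\), for which \(\xi=11/20\) and \(\tau=\frac4{15}\log2\approx0.1848\).
Together with Theorem~\ref{thm:spearman}, we obtain
\[
1.279\sqrt t\le\sup\{\xi(C):C\text{ is LTD},\ \tau(C)=t\}\le\sqrt{3t},\qquad 0\le t\le0.184 .
\]
The same bounds hold if \(C^\top\) is also required to be LTD.
Since \(\xi_q/\sqrt{\tau_q}\to0\) as \(q\downarrow0\), inequality \eqref{eq:kendall} fails in both classes for all sufficiently small \(q\).
\end{example}

\section{The Spearman bound under LTD or RTI}\label{sec:spearman}

As in \cite[Sec.~5]{rockel}, we compare the two coefficients one section at a time.
For \(v\in(0,1)\), put
\[
I_v:=\int_0^1\bigl(h_v(u)^2-v^2\bigr)\de u,\qquad J_v:=2\int_0^1u\,\bigl(L_v(u)-v\bigr)\de u,
\]
so that \(\xi(C)=6\int_0^1I_v\de v\) and \(\rho(C)=6\int_0^1J_v\de v\).

\begin{lemma}\label{lem:section}
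If \(C\) is LTD, then \(I_v\le\sqrt{v(1-v)J_v}\) for every \(v\in(0,1)\).
If equality holds, then \(C(\cdot,v)=M_a(\cdot,v)\) and \(J_v=a^2v(1-v)\) for some \(a\in[0,1]\).
\end{lemma}

\begin{proof}
For \(l\in(v,1)\), let \(u(l)\) be the length of the initial interval \(\{u:L_v(u)>l\}\), and put \(k(l):=l\,u(l)\).
If \(u(l)>0\), then \(L_v(u(l))=l\) by continuity.
Hence \(k(l)=C(u(l),v)\) in all cases, and \(k\) is non-increasing.
By \eqref{eq:ltd}, \eqref{eq:hardy}, and Fubini's theorem,
\[
I_v\le\int_0^1\bigl(h_vL_v-v^2\bigr)\de u=\frac12\int_0^1\bigl(L_v^2-v^2\bigr)\de u=\int_v^1k(l)\de l,
\]
while
\[
J_v=\int_v^1u(l)^2\de l=\int_v^1\frac{k(l)^2}{l^2}\de l .
\]
The function \(l^{-2}\) is decreasing and has mean \(1/v\) on \((v,1)\).
Chebyshev's integral inequality for similarly ordered functions and the Cauchy--Schwarz inequality therefore give
\[
\int_v^1k(l)\de l\le v\int_v^1\frac{k(l)}{l^2}\de l\le v\sqrt{J_v\,\frac{1-v}{v}}=\sqrt{v(1-v)J_v}.
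\]
Equality in the Cauchy--Schwarz step forces \(k\) to be constant, say \(k=av\).
Then \(u(l)=av/l\le1\) for all \(l\in(v,1)\), so \(a\le1\).
Consequently, \(L_v(u)=\max\{v,\min\{1,av/u\}\}\) and \(J_v=a^2v(1-v)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spearman}]
Let \(C\) be LTD.
By Lemma~\ref{lem:section} and the Cauchy--Schwarz inequality,
\[
\xi(C)\le6\int_0^1\sqrt{v(1-v)J_v}\de v
\le\Bigl(6\int_0^1v(1-v)\de v\Bigr)^{1/2}\Bigl(6\int_0^1J_v\de v\Bigr)^{1/2}=\sqrt{\rho(C)} .
\]
The inequality \(\rho(C)\le3\tau(C)\) holds for every copula \(C\ge\Pi\), see \cite{lehmann} or \cite[Sec.~5.2]{nelsen}.

Suppose that \(\xi(C)=\sqrt{\rho(C)}\).
Then, for almost every \(v\), we have \(J_v=\rho(C)\,v(1-v)\) and equality in Lemma~\ref{lem:section}.
Thus \(C(\cdot,v)=M_a(\cdot,v)\) for almost every \(v\), with the same value \(a=\sqrt{\rho(C)}\).
By continuity, \(C=M_a\).

Conversely, \(M_0=\Pi\).
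For \(a>0\), the function \(M_a\) is the copula of a pair with \(V=U/a\) on \(\{U\le a\}\), and with \(V\) uniform and independent of \(U\) on \(\{U>a\}\).
It is LTD, and it has \(h_v(u)=\mathbf 1_{\{u<av\}}\) for \(u<a\) and \(h_v(u)=v\) for \(u>a\).
Hence \(I_v=av(1-v)\) and \(J_v=a^2v(1-v)\), so that \(\xi(M_a)=a\) and \(\rho(M_a)=a^2\).
\end{proof}

Ansari and Rockel \cite[Thm.~1 and Prop.~4]{ar} computed the function
\[
\overline\rho(\xi_0):=\max\{\rho(C):C\text{ is a copula},\ \xi(C)=\xi_0\},\qquad \xi_0\in[0,1].
\]
It is continuous, satisfies \(\overline\rho(0)=0\), and each maximum is attained by an SI copula.

\begin{corollary}[Exact \(\xi\)-\(\rho\)-region]\label{cor:region}
The set of pairs \((\xi(C),\rho(C))\) over all LTD copulas, and likewise over all RTI copulas, is
\[
\bigl\{(\xi_0,\rho_0):0\le\xi_0\le1,\ \xi_0^2\le\rho_0\le\overline\rho(\xi_0)\bigr\}.
\]
\end{corollary}

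\begin{proof}
By Theorem~\ref{thm:spearman}, every attainable pair lies in this set.
Given a point \((\xi_0,\rho_0)\) of the set, choose \(\xi_1\in[0,\xi_0]\) with \(\overline\rho(\xi_1)=\rho_0\).
Let \(C\) be an SI copula with \(\xi(C)=\xi_1\) and \(\rho(C)=\rho_0\).
Every convex combination of \(C\) and \(M_{\sqrt{\rho_0}}\) is LTD and has Spearman's rho equal to \(\rho_0\).
Along this segment, \(\xi\) moves continuously from \(\xi_1\) to \(\sqrt{\rho_0}\ge\xi_0\), so it takes the value \(\xi_0\).
\end{proof}

Our last example shows that the tail condition must be imposed in the direction of \(\xi\).

\begin{example}[No bound in the reversed direction]
Let \(C\) be the copula of \((U,\,nU\bmod1)\).
With \(k=\lfloor nu\rfloor\), we have
\[
C(u,v)=\frac{kv+\min\{nu-k,v\}}{n}.
\]
This is concave in \(v\).
Hence \(C^\top\) is SI, and in particular LTD and RTI, and \(C\ge\Pi\).
Nevertheless, \(\xi(C)=1\) and \(\rho(C)=\tau(C)=1/n\).
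Thus neither \(C\ge\Pi\) nor tail monotonicity of \(C^\top\) forces \(\xi(C)\) to be small when \(\rho(C)\) and \(\tau(C)\) are small.
\end{example}

\end{document}
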